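\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bits}{\{\pm1\}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bnu}{\bm{\nu}}

\title{A coupling proof of the strong composition theorem\\ for junta complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the strong composition theorem of Blanc,
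Koch, Strassle, and Tan. The theorem bounds, from both sides, how well juntas
approximate $g\circ f$, in terms of how well they approximate $f$ and the
multivariate noise stability of $g$. The original proof goes through biased
Fourier analysis. Ours constructs the pair of correlated strings that defines
noise stability, so that each bound takes one coupling and one application of
Cauchy--Schwarz. It recovers the same bounds for all functions and input
distributions.

A small change to one of the couplings shows that the best canonical composed
form approximator has at most twice the optimal error. The previous bound was a
factor of $4$, and we show that $2$ is the best possible.
\end{abstract}

\section{Introduction}

How many of its variables must we read to predict a Boolean function? The answer,
for a given input distribution and a given tolerance for error, is the function's
\emph{junta complexity}. Consider this question for a composed function
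\[
(g\circ f)(x^{(1)},\dots,x^{(k)}) = g\big(f(x^{(1)}),\dots,f(x^{(k)})\big)
\]
on $k$ independent blocks. A predictor that reads only part of each block has an
unreliable view of each input to $g$. Its success should therefore depend on how
well $g$ tolerates noise.

Blanc, Koch, Strassle, and Tan~\cite{BKST23} made this precise in their
\emph{strong composition theorem}, and used it to boost junta testers and to prove
that distribution-free tolerant junta testing is NP-hard. The difficulty is that
the predictor's uncertainty need not resemble the noise in the definition of noise
stability. It varies with what the predictor has read, and it may be lopsided
between $+1$ and $-1$. Indeed, they show that feeding the best approximators of
$f$ into $g$ can give the wrong answer on almost every input.

\paragraph{This work.} We show that the predictor's uncertainty can be converted
into exactly the standard noise, one block at a time. Discarding information gives
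the lower bound on its advantage, and handing it extra information gives the upper
bound. Neither conversion depends on $g$. The proof of the theorem in full
generality consists of Facts~\ref{fact:moments} and~\ref{fact:cs} and
Sections~\ref{sec:lower} and~\ref{sec:upper}. It relies on no outside results.

\section{Our results and techniques}

\subsection{First result: A coupling proof of the strong composition theorem}

The \emph{advantage} of $q$ as an approximator of $f$ is
$\Adv_\D(f,q)=\E_{\bx\sim\D}[f(\bx)q(\bx)]$. For each $r$, fix an $r$-junta
$\tilde f_r$ of maximum advantage, and call this advantage $\Adv_\D(f,r)$. An
\emph{allocation} of a budget $R$ is a tuple $(r_1,\dots,r_k)$ of nonnegative
integers with sum $R$. The next two notions are from~\cite{BKST23}.

\begin{definition}[Canonical composed form approximators]
The \emph{canonical} approximator of $g\circ f$ for an allocation is the $R$-junta
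$h(\tilde f_{r_1}(x^{(1)}),\dots,\tilde f_{r_k}(x^{(k)}))$, where
$h:\bits^k\to\bits$ is chosen to maximize advantage under $\D^k$. Explicitly, $h$
is the sign of the conditional mean of $g\circ f$ given the $k$ inner values.
\end{definition}

\begin{definition}[Multivariate noise stability]\label{def:stab}
Let $\mu\in(-1,1)$ and $\rho\in[0,1]^k$, and let $\pi_\mu$ be the distribution on
$\bits$ with mean $\mu$. Draw $\by\sim\pi_\mu^k$. Form a \emph{$\rho$-noisy copy}
$\bz$ of $\by$ by keeping coordinate $i$ with probability $\rho_i$ and otherwise
redrawing it from $\pi_\mu$, independently for each $i$. Then
$\Stab_{\mu,\rho}(g)=\E[g(\by)g(\bz)]$. We omit $\mu$ when it is $0$.
\end{definition}

The theorem is easiest to read when $f$ is balanced. Its general form is
Theorem~\ref{thm:general}.

\begin{theorem}[Strong composition theorem, balanced case~\cite{BKST23}]
\label{thm:balanced}
Let $f:\bits^n\to\bits$ have mean $0$ under a distribution $\D$, let
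$g:\bits^k\to\bits$, and fix a budget $R$. Among the vectors
$(\Adv_\D(f,r_1),\dots,\Adv_\D(f,r_k))$ given by allocations of $R$, let $\rho$
maximize $\Stab_\rho(g)$. Then
\[
\Stab_\rho(g)^2 \le \textnormal{advantage of the best canonical approximator}
\le \Adv_{\D^k}(g\circ f,R) \le \sqrt{\Stab_\rho(g)}.
\]
\end{theorem}

\paragraph{The original proof.} The only earlier proof we know is that
of~\cite{BKST23}. It writes the optimal advantage as the $L^1$ norm of a
conditional expectation and compares this norm with the $L^2$ norm in both
directions, once for $g\circ f$ and once for $f$. The two levels are linked through
the $\mu$-biased Fourier expansion of $g$. This takes a spectral formula for
multivariate stability, an expansion of the mean of $g$ under an arbitrary product
distribution, a second-moment identity for random product distributions, and the
monotonicity of stability in $\rho$.

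\paragraph{Our proof.} We need none of these four steps. The joint distribution of
two bits is fixed by their means and their correlation $\E[\by_i\bz_i]$. To produce
the experiment of Definition~\ref{def:stab}, it is therefore enough to preserve the
means and match one number in each block.
\begin{itemize}
\item[$\circ$] \emph{Lower bound.} We replace each inner approximator's output by a
random guess with the same mean as $f$ and the prescribed correlation with $f$.
Applying $g$ to these guesses gives a predictor whose advantage \emph{equals} the
claimed stability.
\item[$\circ$] \emph{Upper bound.} In each block we give the predictor a hint that
either reveals the value of $f$ or announces that it is a fair coin. Filling in the
coins twice produces a string and a noisy copy of it, and Cauchy--Schwarz gives the
bound.
\end{itemize}

\subsection{Second result: The sharp error guarantee for canonical approximators}

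Blanc et al.\ deduce from their theorem that some canonical approximator is within
a factor of $4$ of the optimal error. Correlating the two fillings of the coins
gives the exact constant.

\begin{theorem}[Canonical approximators lose a factor of $2$]\label{thm:two}
For all $f$, $g$, $\D$, and $R$, some allocation of $R$ has a canonical approximator
whose error on $g\circ f$ under $\D^k$ is at most twice that of the best $R$-junta.
This is false with any constant smaller than $2$.
\end{theorem}

\section{Other related work}

\paragraph{Hardcore sets and erasures.} Modeling a hard bit as one that is sometimes
known and sometimes a fair coin is the idea behind Impagliazzo's hardcore
lemma~\cite{Imp95}. In coding theory it appears as the erasure decomposition of a
channel~\cite{RU08}. O'Donnell~\cite{OD04} used it to bound the advantage of
circuits on $g\circ f$, for balanced $f$, in terms of the expected bias of $g$, which
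is at most the square root of its noise stability. See also the treatment by Healy,
Vadhan, and Viola~\cite{HVV06}. Our upper bound adapts the information-theoretic part
of that argument. Once the variables of a junta are fixed, the decomposition can be
written down exactly, with no hardcore lemma and no loss in size. It also yields
precisely the parameters of~\cite{BKST23} for unbalanced $f$.

\paragraph{Conditionally independent copies.} Comparing a label with a second draw
from its conditional distribution is classical. It underlies Cover and Hart's
analysis of the nearest neighbor rule~\cite{CH67}, and the notion of variation that
Fischer, Kindler, Ron, Safra, and Samorodnitsky~\cite{FKRSS04} use to test juntas.
Fact~\ref{fact:cs} is a standard inequality of this kind.

\paragraph{Soft juntas.} Blanc, Hayderi, Koch, and Tan~\cite[Claim~3.6]{BHKT24} prove
a different factor-$2$ comparison, by Fourier analysis. For uniform inputs, they bound
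the error of predicting $g$ from randomly erased bits by twice the error of predicting
it from randomly flipped bits, at suitably matched rates.

\section{Discussion and future work}

The applications to junta testing in~\cite{BKST23} use the composition theorem with
$g$ equal to parity, whose stability is computed there directly. With the proof below,
those applications also need no Fourier analysis.

Theorem~\ref{thm:two} determines the worst-case cost of canonical approximators in
terms of error. The corresponding question for advantage is not settled here. For
balanced $f$, Theorem~\ref{thm:balanced} says that they achieve at least the fourth
power of the optimal advantage, and we do not know the best exponent.

\section{Preliminaries}

\paragraph{Notation.} Random variables are in bold, a \emph{bit} takes values in
$\bits$, and $\sign(0)=1$. The \emph{correlation} of two bits is the mean of their
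product. An \emph{$S$-junta} is a $\bits$-valued function of the coordinates $x_S$
alone, and an \emph{$r$-junta} is an $S$-junta for some $S$ with $|S|\le r$. We write
$\Adv_\D(f,S)$ for the largest advantage of an $S$-junta. Constants are $S$-juntas, so
$\Adv_\D(f,S)\ge|\E_\D[f]|$. Finally,
$\error_\D(f,q)=\Pr_\D[f\ne q]=(1-\Adv_\D(f,q))/2$.

\begin{fact}[Recognizing a noisy copy]\label{fact:moments}
Let $(\by_1,\bz_1),\dots,(\by_k,\bz_k)$ be independent pairs of bits with
$\E[\by_i]=\E[\bz_i]=\mu\in(-1,1)$ and $\E[\by_i\bz_i]=c_i\ge\mu^2$. Then
\[
\E[g(\by)g(\bz)]=\Stab_{\mu,\rho}(g),\qquad\text{where }
\rho_i=\frac{c_i-\mu^2}{1-\mu^2}.
\]
\end{fact}

\begin{proof}
The $i$th pair in Definition~\ref{def:stab} also has means $\mu$ and correlation
$\rho_i+(1-\rho_i)\mu^2=c_i$. These moments determine the distribution of the pair,
since $\Pr[\by_i=a,\bz_i=b]=\frac14\E[(1+a\by_i)(1+b\bz_i)]$ for $a,b\in\bits$.
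\end{proof}

\begin{fact}[Cauchy--Schwarz with two copies]\label{fact:cs}
If the bits $\bu,\bu'$ are independent and identically distributed conditioned on
$\bv$, then $\E[H(\bv)\bu]^2\le\E[\bu\bu']$ for every $\bits$-valued function $H$.
\end{fact}

\begin{proof}
With $\bnu=\E[\bu\mid\bv]$, the claim reads $\E[H(\bv)\bnu]^2\le\E[\bnu^2]$.
\end{proof}

\section{The strong composition theorem via couplings}

\begin{theorem}[Strong composition theorem, general case~\cite{BKST23}]
\label{thm:general}
Let $g:\bits^k\to\bits$, and let $f:\bits^n\to\bits$ have mean $\mu\in(-1,1)$ under a
distribution $\D$.
\begin{enumerate}
\item \textbf{Lower bound on advantage.} Let $q^{(1)},\dots,q^{(k)}:\bits^n\to\bits$
have advantages $a_i=\Adv_\D(f,q^{(i)})$. Then some $h:\bits^k\to\bits$ satisfies
\[
\Adv_{\D^k}\big(g\circ f,\,h(q^{(1)},\dots,q^{(k)})\big)\ge\Stab_{\mu,\alpha}(g),
\qquad\text{where }\alpha_i=\max\Big(0,\frac{a_i^2-\mu^2}{1-\mu^2}\Big).
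\]
\item \textbf{Upper bound on advantage.} Let $S$ consist of the coordinates
$S_i\subseteq[n]$ of block $i$, for $i\in[k]$, and let $\Adv_\D(f,S_i)\le b_i\le1$.
Then
\[
\Adv_{\D^k}(g\circ f,S)\le\sqrt{\Stab_{\mu,\beta}(g)},
\qquad\text{where }\beta_i=\frac{b_i-\mu^2}{1-\mu^2}.
\]
\end{enumerate}
\end{theorem}

The statement in \cite[Section~6]{BKST23} is the case $b_i=\Adv_\D(f,S_i)$. There
$\beta_i$ is also truncated at $0$, which has no effect because
$b_i\ge|\mu|\ge\mu^2$. If $|\mu|=1$, then $\alpha$ and $\beta$ are undefined and
$g\circ f$ is almost surely constant.

In both proofs $\bx\sim\D^k$. Every other random choice uses fresh coins, independent
of $\bx$ and separate for each block. Variables built in different blocks are
therefore independent.

\subsection{Proof of the lower bound on advantage}\label{sec:lower}

Let $\by_i=f(\bx^{(i)})$ and $\bw_i=q^{(i)}(\bx^{(i)})$. Here are two ways to guess
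$\by_i$ from $\bw_i$, each producing a bit of mean $\mu$.
\begin{itemize}
\item[$\circ$] Draw the guess from $\pi_\mu$. Its correlation with $\by_i$ is $\mu^2$.
\item[$\circ$] Draw the guess from the conditional distribution of $\by_i$ given
$\bw_i$. By Fact~\ref{fact:cs}, its correlation with $\by_i$ is at least
$\E[\bw_i\by_i]^2=a_i^2$.
\end{itemize}
If $a_i^2\le\mu^2$, let $\bz_i$ be the first guess. Otherwise $a_i^2$ lies between the
two correlations, and we choose $\bz_i$ from the two guesses by a coin biased to make
the correlation exactly $a_i^2$. In both cases $\E[\bz_i]=\mu$ and
$\E[\by_i\bz_i]=\max(\mu^2,a_i^2)$. By Fact~\ref{fact:moments},
\[
\E[(g\circ f)(\bx)\,g(\bz)]=\E[g(\by)g(\bz)]=\Stab_{\mu,\alpha}(g).
\]
Some fixing of the coins does at least as well as this average. With the coins fixed,
$g(\bz)$ is a function $h(\bw_1,\dots,\bw_k)$, as required. \qed

\subsection{Proof of the upper bound on advantage}\label{sec:upper}

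Now let $\bw_i=\bx^{(i)}_{S_i}$, so that every $S$-junta has the form $H(\bw)$. Let
$\bnu_i=\E[f(\bx^{(i)})\mid\bw_i]$. The $S_i$-junta $\sign(\bnu_i)$ has advantage
$\E|\bnu_i|$, so $\E|\bnu_i|\le b_i\le1$. Hence there is a constant $t_i\in[0,1]$ for
which $\bp_i=(1-t_i)|\bnu_i|+t_i$ has mean $b_i$. Since $|\bnu_i|\le\bp_i\le1$, we can
draw, given $\bw_i$, the hint
\[
\bs_i=\begin{cases}
+1&\text{with probability }(\bp_i+\bnu_i)/2,\\
-1&\text{with probability }(\bp_i-\bnu_i)/2,\\
\phantom{+}0&\text{with probability }1-\bp_i.
\end{cases}
\]
If $\bs_i\ne0$, set $\by_i=\bz_i=\bs_i$. If $\bs_i=0$, let $\by_i$ and $\bz_i$ be
independent uniform bits. Then
\[
\E[\by_i\mid\bw_i]=\E[\bz_i\mid\bw_i]=\bnu_i
\qquad\text{and}\qquad
\E[\by_i\bz_i]=\Pr[\bs_i\ne0]=b_i.
\]
The distribution of a bit is determined by its mean, and the blocks are independent,
so
\begin{equation}\label{eq:law}
(\bw,\by)\text{ and }(\bw,\bz)\text{ are each distributed as }
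\big(\bw,(f(\bx^{(1)}),\dots,f(\bx^{(k)}))\big).
\end{equation}
In particular $\by_i$ and $\bz_i$ have mean $\mu$. Conditioned on $(\bw,\bs)$, the
bits $g(\by)$ and $g(\bz)$ are independent and identically distributed. Applying
\eqref{eq:law}, Fact~\ref{fact:cs}, and Fact~\ref{fact:moments} in turn, every
$S$-junta $H$ satisfies
\[
\Adv_{\D^k}(g\circ f,H)^2=\E[H(\bw)g(\by)]^2\le\E[g(\by)g(\bz)]
=\Stab_{\mu,\beta}(g).
\]
This completes the proof of Theorem~\ref{thm:general}. \qed

\subsection{Proofs of the consequences}

Fix an optimal $R$-junta $H$ for $g\circ f$, reading the coordinates $S_i$ of block
$i$. Choose an allocation $(r_1,\dots,r_k)$ of $R$ with $r_i\ge|S_i|$, and set
$b_i=\Adv_\D(f,r_i)$. Then $\Adv_\D(f,S_i)\le b_i\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Here $\mu=0$. Part~2 of Theorem~\ref{thm:general} and the choice of $\rho$ bound the
advantage of $H$ by $\sqrt{\Stab_b(g)}\le\sqrt{\Stab_\rho(g)}$. The middle inequality
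holds because canonical approximators are $R$-juntas.

By Part~1, the canonical approximator for the allocation defining $\rho$ has advantage
at least $\Stab_\alpha(g)$, where $\alpha_i=\rho_i^2$. Let $\by$ be uniform on
$\bits^k$, and let $\bz,\bz'$ be $\rho$-noisy copies of it, drawn independently given
$\by$. Since $\E[\bz_i\mid\by]=\E[\bz'_i\mid\by]=\rho_i\by_i$, the independent pairs
$(\bz_i,\bz'_i)$ have means $0$ and correlation $\rho_i^2$.
Facts~\ref{fact:moments} and~\ref{fact:cs} give
\[
\Stab_\alpha(g)=\E[g(\bz)g(\bz')]\ge\E[g(\by)g(\bz)]^2=\Stab_\rho(g)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If $|\mu|=1$ both errors are $0$, so assume $|\mu|<1$. Run the construction of
Section~\ref{sec:upper} with one change: when $\bs_i=0$, draw $\by_i$ uniformly and
let $\bz_i$ be $\by_i$ times an independent bit of mean $-b_i$. Each of the two bits
is still uniform in this case, so \eqref{eq:law} still holds. Their correlation
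becomes
\[
\E[\by_i\bz_i]=b_i-(1-b_i)b_i=b_i^2\ge\mu^2.
\]
By Fact~\ref{fact:moments}, $\E[g(\by)g(\bz)]=\Stab_{\mu,\alpha}(g)$ with
$\alpha_i=(b_i^2-\mu^2)/(1-\mu^2)$. Apply Part~1 of Theorem~\ref{thm:general} with
$q^{(i)}=\tilde f_{r_i}$, so that $a_i=b_i$. The canonical approximator for
$(r_1,\dots,r_k)$ then has error at most
\begin{align*}
\frac{1-\Stab_{\mu,\alpha}(g)}{2}&=\Pr[g(\by)\ne g(\bz)]\\
&\le\Pr[g(\by)\ne H(\bw)]+\Pr[g(\bz)\ne H(\bw)]
=2\cdot\error_{\D^k}(g\circ f,H),
\end{align*}
where the last step is \eqref{eq:law}. Appendix~\ref{app:tight} shows that no smaller
constant works.
\end{proof}

\appendix

\section{Counterexample to any factor smaller than $2$}\label{app:tight}

Fix $\gamma\in(0,\frac12)$, and take $k$ large enough that
$p=(1-2^{-1/k})/\gamma$ is less than $1$. Let $R=k$, and let $g$ be the \textsc{And}
function, which is $+1$ exactly when all $k$ of its inputs are $+1$. Let
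\[
f(x_0,x_1,\dots,x_{k+1})=x_1x_2\cdots x_{k+1}.
\]
To sample from $\D$, first set $\bx_0=-1$ with probability $p$. Next draw a bit $\bu$,
which is $+1$ if $\bx_0=+1$, and is $-1$ with probability $\gamma$ if $\bx_0=-1$.
Finally, draw $(\bx_1,\dots,\bx_{k+1})$ uniformly from the strings with product $\bu$.
Thus $f(\bx)=\bu$.

\paragraph{Every canonical approximator has error $\frac12$.} Any $k$ of the bits
$\bx_1,\dots,\bx_{k+1}$ are jointly independent of $(\bx_0,\bu)$. Conditioned on any
set of at most $k$ coordinates, the probability that $f=-1$ is therefore $0$,
$\gamma$, or $p\gamma$, all less than $\frac12$. So for every $r\le k$, the junta
$\tilde f_r$ equals $+1$ on the support of $\D$, and every canonical approximator is
almost surely constant. Its error is $\frac12$, because
$\Pr[g\circ f=+1]=(1-p\gamma)^k=\frac12$.

\paragraph{Some $k$-junta has error close to $\frac14$.} The junta
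$g(x^{(1)}_0,\dots,x^{(k)}_0)$ outputs $+1$ with probability $(1-p)^k$, and whenever it
does, $g\circ f=+1$ as well. Its error is therefore $\frac12-(1-p)^k$. As
$k\to\infty$ we have $kp\to(\ln 2)/\gamma$, so this error tends to
$\frac12-2^{-1/\gamma}$. Taking $\gamma$ close to $\frac12$ and then $k$ large makes
the ratio of the two errors arbitrarily close to $2$. \qed

\end{document}
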